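# Unate Boolean networks can conceal their controlling nodes at every noise level

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms find the controlling nodes of a unate Boolean network in nearly quadratic time if the states are sampled uniformly. We consider states produced by the network itself, with each node perturbed at a rate δ. In any given network, the correlation along an edge at a given time vanishes for only finitely many δ. This suggests that detection is easy at a typical rate, or after several rates have been tried. We show that this is false. For every r and every closed interval of rates in (0, 1/2), we construct unate networks of bounded in-degree that measure their own perturbation rate and compensate for it. At every rate in the interval, any r nodes of the same network look like independent fair coins, up to a polynomially small error. Hence no statistical query algorithm of fixed polynomial complexity finds even one edge, although it may choose the rates. In contrast, if k + 2 rates alternate at random from step to step, then every unate network with n nodes and in-degree at most k is identified from one noisy trajectory in time O(n² log n).

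## 1 Introduction

The first task in reconstructing a Boolean model of gene regulation is to find the controlling nodes of each of its n nodes. If every function has at most k inputs, O(log n) suitable samples are enough, but the classical algorithms inspect all sets of k candidates [1,2]. Schober et al. [3] observed that this search can be avoided for *unate* networks, in which each input acts consistently as an activator or as a repressor. Under the uniform distribution, every input of a unate function is correlated with the output. Spectral methods [4,5] then need time roughly n². They left open what happens for more realistic distributions of the states.

The distribution of most interest is the one generated by the network itself. Here dependencies between the inputs can cancel a correlation. Such cancellations are usually regarded as accidents that require finely tuned parameters [6], and several results support this view. Functions of few variables become efficiently learnable after a small random change of a product distribution [7] or of the external field of a Markov random field [8]. The same happens if samples with several different biases are available [9]. Temporal dependence can also help: Gaitonde et al. [10] recover Markov random fields from Glauber dynamics in time O(n² log n). For synchronous dynamics, greedy algorithms have been proposed [11] and analyzed under a non-degeneracy assumption [12]. The hardness results for monotone functions in [13,14] concern functions with many inputs or agnostic learning.

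The main result of this paper is that cancellation does not require a tuned noise level. A single unate network, with deterministic rules of bounded in-degree, can suppress all its low-order correlations over a whole interval of noise levels. It senses the noise and adapts to it. Therefore neither a random choice of the level nor experiments at many constant levels restore the advantage of spectral algorithms. However, no network can adapt to a level that it cannot foresee. Changing the level at each step restores the spectral algorithm for all unate networks, with arbitrary feedback.

Some ingredients are adapted from other areas. Placing arbitrary functions on an antichain is the idea behind slice functions, as used in [13]. Turning coins of unknown bias into exact estimators is the subject of Bernoulli factories [15]. The wiring uses the graphs of Margulis [16]. The algorithm is a form of noise extrapolation; compare [9,17].

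Section 2 defines the model, states the main theorem and derives the lower bound. Section 3 gives the algorithm. The networks are constructed in Section 4.

## 2 Perturbed networks and inference

### 2.1 Boolean networks with perturbations

A network is a list of functions $f_j:\{\pm1\}^n\to\{\pm1\}$, $j=1,\dots,n$. The pair $(i,j)$ is an edge if $f_j$ depends on variable $i$. The network is unate if each $f_j$ is non-decreasing or non-increasing in each variable. The state evolves by

$$X_j(t+1)=f_j(\mathbf X(t))\cdot Z_j(t+1),$$

where the $Z_j(t)$ are independent and equal $-1$ with probability δ and $+1$ otherwise. It is convenient to call $\rho=1-2\delta$ the *level*. A network may also contain *free inputs*, which take a fresh uniform value at each step. Each measured bit is flipped independently with a known probability $\epsilon<1/2$.

Write $\chi_U(x)=\prod_{i\in U}x_i$, and let $\hat f(U)$ be the mean of $f\chi_U$ under the uniform distribution. A function is τ-*low* if each variable on which it depends lies in a set $U$ with $|U|\le\tau$ and $\hat f(U)\neq0$. Unate functions are 1-low. For a function of $k$ variables, a non-zero coefficient has modulus at least $2^{1-k}$ [3]. Distances between distributions are total variation distances.

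### 2.2 The detection problem at a constant level

**Proposition 1.** *Fix a unate network, an edge $(i,j)$, an initial distribution and a time $t\ge1$. Then $\mathbb E[X_i(t)X_j(t+1)]$ vanishes for only finitely many levels.*

*Proof.* The expectation equals $\rho\,\mathbb E[X_i(t)f_j(\mathbf X(t))]$. The second factor is a polynomial in ρ. Its value at $\rho=0$ is $\hat f_j(\{i\})\ne0$. □

Exact cancellation on an interval is thus impossible. Cancellation to any polynomial accuracy is possible.

**Theorem 1.** *Let $I\subset(0,1)$ be a closed interval and $r\ge1$ an integer. There are constants $k$ and $c_0>0$ and an infinite increasing sequence of sizes $N$, each at most the square of its predecessor, with the following property. For each $N$ there are a unate network with $N$ nodes and in-degree at most $k$, without free inputs or constant functions, and an initial distribution, both independent of ρ. For every $\rho\in I$, the states of any $r$ nodes, during any $\lfloor c_0\log N\rfloor$ consecutive steps between the times $\log_2N$ and $N^r$, are within $N^{-r}$ of independent uniform bits.*

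The algorithmic consequence is stated for statistical queries [18], which include estimates of spectral coefficients and of marginal distributions. A *query* specifies a level $\rho\in I$, a time $t$, and a function φ of $w$ consecutive network states with values in $[-1,1]$. It returns the expectation of φ on the window starting at $t$, up to a tolerance.

**Theorem 2.** *For every $I$ and every integer $d\ge1$ there are $k$ and $c_1>0$ such that the following holds for large $n$. Consider a randomized adaptive algorithm that asks at most $n^d$ queries of tolerance $n^{-d}$, with $w\le c_1\log n$ and $\log_2n\le t\le n^d$. For some unate network with $n$ nodes and in-degree at most $k$, some initial distribution and some valid answers, the algorithm names one of the edges with probability at most $n^{-1/2}$.*

*Proof.* Apply Theorem 1 with $r=16(2d+1)$ and $n^{1/16}\le N\le n^{1/8}$. Choose $c_1$ so that $w\le c_0\log N$ and $2^w\le n^{1/8}$. Place the network by a uniformly random injection $\iota:[N]\to[n]$, and let the other nodes be free inputs.

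Fix a query. For $S\subseteq[N]\times[w]$, let $b(S)$ be the expectation of $\chi_S$ on its window. The true answer is

$$\hat\varphi(\emptyset)+\sum_{S\ne\emptyset}b(S)\,\hat\varphi(\iota S).$$

Suppose that $S$ involves $j$ nodes. Then $\iota S$ is uniform on at least $\binom nj$ sets, so Parseval's theorem gives $\mathbb E_\iota|\hat\varphi(\iota S)|\le\binom nj^{-1/2}$. There are at most $\binom Nj2^{wj}$ such sets $S$, and

$$\binom Nj2^{wj}\binom nj^{-1/2}\le\left(N2^w/\sqrt n\right)^j\le n^{-j/4}.$$

Moreover, $|b(S)|\le2N^{-r}$ for $j\le r$. The sum therefore has expected modulus at most $n^{-2d-1}$.

Answer every query by $\hat\varphi(\emptyset)$. The queries and the output are then independent of ι. By Markov's inequality, all answers are valid except with probability $1/n$. A given node of the output lies in $\iota([N])$ with probability $N/n$. Averaging over ι proves the claim. □

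The obstacle is computational. At each step, every pattern on $2k$ nodes has conditional probability at least $\delta^{2k}$. For $\epsilon=0$, a wrong rule with $k$ inputs therefore has a prediction error larger by at least $\rho\delta^{2k}$ than the true rule. By Azuma's inequality, exhaustive search identifies the same networks from O(log n) steps.

## 3 Detection with a varying level

Now let the level $\rho_t$ used to produce $\mathbf X(t)$ be drawn independently and uniformly from $k+\tau+1$ distinct values in $(0,1)$, and let it be known. By Lagrange interpolation there are weights $W(\rho)$ with $\mathbb E[W(\rho_t)p(\rho_t)]=p(0)$ for all polynomials $p$ of degree at most $k+\tau$. Let $\mathbf X'$ denote the measured states.

**Algorithm 1:** EXTRAPOLATED-FOURIER

1. For each node $j$ and each $U$ with $1\le|U|\le\tau$, compute
$$\hat h_j(U)=\frac1T\sum_{t=1}^T\frac{W(\rho_t)\,\chi_U(\mathbf X'(t))\,X_j'(t+1)}{\rho_{t+1}(1-2\epsilon)^{|U|+1}}.$$
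2. If $|\hat h_j(U)|\ge2^{-k}$, declare all members of $U$ to be controlling nodes of $j$.

**Theorem 3.** *Let all functions be τ-low with at most $k$ inputs. Put $A=\max|W|/\big((1-2\epsilon)^{\tau+1}\min\rho\big)$. If $T$ is even and*

$$T\ge4^{k+1}A^2\ln(4n^{\tau+1}/\eta),$$

*then Algorithm 1 returns exactly the edges with probability at least $1-\eta$, from any initial state. For unate networks it runs in time $O(n^2T)$.*

*Proof.* Condition on the history up to time $t-1$. Given $\rho_t$, the expectation of $f_j(\mathbf X(t))\chi_U(\mathbf X(t))$ is a polynomial in $\rho_t$ of degree at most $k+\tau$. Its value at 0 is $\hat f_j(U)$. Hence the $t$-th summand has conditional mean $\hat f_j(U)$, or 0 if $j$ is a free input. Its modulus is at most $A$.

Apply the Azuma–Hoeffding inequality separately to even and odd $t$. An error of at least $2^{-k}$ has probability at most $4\exp(-T/(4^{k+1}A^2))$. A union bound finishes the proof. □

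## 4 A network that adapts to the level

### 4.1 Cells and wires

Fix $I$ and $r$. Choose a negative power $a$ of two with $\rho(1-\rho)>a$ on $I$, and put

$$J=[a,1],\qquad u^*(\rho)=\sqrt{1-\rho-a/\rho},\qquad u_0=\min_Iu^*>0.$$

Let $m$ be a sufficiently large power of two, and put $v=m^{36}$, $\ell=m^{74}$ and $D=\ell^3$. All implied constants, including exponents in poly(m), depend only on $I$ and $r$. A number is *short* if it is a dyadic rational with poly(m) binary digits. A polynomial or Laurent polynomial is short if it has degree poly(m) and short coefficients. The average of the entries of $x$ is written $\bar x$.

The network consists of *cells* of ℓ nodes. The functions of a cell compute a *word* in $\{\pm1\}^\ell$, and the perturbed word is the state of the cell. Other cells read this state only through *wires*, which are monotone functions of it.

The plan is as follows. Words are drawn from an error-correcting code in which any $r$ positions are independent of the message. The remaining correlations between nodes and wires are very small. They are cancelled exactly by moving a little probability between words. The amount to be moved is a Laurent polynomial in ρ. *Sensors* measure ρ, *converters* make the measurements usable by arbitrary functions, and *dispatchers* distribute the results. No function of finitely many measurements has mean $1/\rho$. The network therefore maintains bits of mean $u^*$ and uses the identity $a/\rho=1-\rho-(u^*)^2$.

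A sensor wire is a single bit, whose *ideal law* has mean $\rho/16$. Every other wire carries a *status* and *data*. A status consists of a sign and a rank. In the ideal law of depth $e$, the sign is uniform, and the rank independently equals $j\in\{1,\dots,e-1\}$ with probability $2^{-j}$ and ∞ otherwise.

A wire of rank ∞ has *failed*. Its data are erased, and its value is ⊥ or ⊤ according to the sign. All other values lie between ⊥ and ⊤ and are mutually incomparable. Such an ordered set is called a *diamond*.

- A converter wire has depth $3m$. Its data are one bit, the *reading*, of ideal mean $\rho/32$.
- A dispatcher wire has depth $m$. Its data are a *memory bit* of ideal mean $u^*(\rho)$ and a *hint*, defined in Section 4.3.

In the ideal law, all parts of a wire are independent. The first lemma shows that unate functions can process such wires arbitrarily. An *instruction* means "output $b\cdot z$", where $z$ is a fixed word and $b$ is a sensor wire used by no other instruction.

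**Lemma 1.** *Let a cell read $w$ diamond wires, where $m^2\le B\le w\le\mathrm{poly}(m)$. For each value of their data, let $K$ be a distribution on words and instructions whose probabilities are multiples of $2^{-B}$. Suppose that a fixed word $c$, the anchor, always satisfies $K(c),K(-c)\ge2^{-m/2}$. Then there is a deterministic rule whose outcome has law $K$ given the data, whenever the statuses are independent, ideal and independent of the data. Each coordinate of the resulting word is increasing or decreasing in each input wire.*

*Proof.* The probability of a vector of finite ranks is a power of two not exceeding $2^{-B}$. Taken in decreasing order of probability, these vectors fill *bins* of mass exactly $2^{-B}$. Keep an even number of bins, so that the *leftover* vectors have mass less than $2^{1-B}$. The bins have total mass $1-2\gamma$, where $\gamma\le\mathrm{poly}(m)2^{-m}$.

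If some wire has failed, output $c$ times the sign of the first failed wire. For a leftover vector, output $c$ times the sign of the first wire. Otherwise assign outcomes to bins according to $K$, with mass γ removed from each of $c$ and $-c$. This gives the law $K$.

Raising a diamond wire either leaves the word unchanged, changes it from $-c$, or changes it to $c$. Raising the sensor wire of an instruction can only change $-z$ to $z$. □

Before the assignment, the index of the bin may be shifted cyclically by any function of the data.

### 4.2 Exact estimators

The *box* is the set $|\rho|\le32$, $|u|\le1$.

**Lemma 2.** *Let $P(\rho,u)$ be a short polynomial and $\theta=2^{-\mathrm{poly}(m)}$. There are $M=\mathrm{poly}(m)$ and short polynomials $P_x(\rho)$, $x\in\{\pm1\}^M$, such that $\mathbb E\,P_x(\rho)=P(\rho,u)$ for independent bits of mean $u$, and*

$$|P_x(\rho)|\le(1+1/m)\max_{|u|\le1}|P(\rho,u)|+\theta\qquad(|\rho|\le32).$$

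*Proof.* Let $d$ be the degree in $u$. The operator $(\mathcal BQ)(u)=\mathbb E\,Q(\bar x)$ preserves polynomials of degree at most $d$. Taylor's formula and the Markov brothers' inequality give $\|\mathcal BQ-Q\|_\infty\le d^4\|Q\|_\infty/M$ on $[-1,1]$. For $M\ge2md^4$ it follows that $\|\mathcal B^{-1}\|\le1+1/m$. Take $P_x=(\mathcal B^{-1}P)(\rho,\bar x)$.

The sum of $P_x$ over all $x$ with $j$ positive entries is the coordinate of $P$ at the basis element $(\frac{1+u}2)^j(\frac{1-u}2)^{M-j}$. Its coefficients are integer combinations of those of $P$. The coefficients of the $P_x$ can therefore be rounded up or down to a fine dyadic grid without changing these sums. □

A second application, to the variable $\rho/32$, yields a function $\mathrm{est}(P)$ of readings and memory bits. It has short values and mean $P(\rho,u)$. Its modulus is at most $1+3/m$ times the maximum of $|P|$ on the box, plus $3\theta$.

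**Lemma 3.** *There are functions of poly(m) readings and memory bits, with short values, that have the following properties for independent ideal inputs at any $\rho\in I$.*

*(a) For each short Laurent polynomial β with exponents in $[-D,D]$ and $|\beta|\le2$ on $J$, there is $G_\beta$ with $|G_\beta|\le4^{r+2}$ and mean $\beta(\rho)$. The mean is unchanged if up to $r$ memory bits are fixed.*

*(b) There is $G$ with $|G|\le1-a/2$ and mean $u^*(\rho)$. Say that the test passes if the first $m$ memory bits have average at least $2u_0/3$. In that case $|G-G_0|\le2^{-\Omega(m)}$, where $G_0$ depends only on the readings and has mean within $2^{-m}$ of $u^*(\rho)$.*

*Proof.* Put

$$C(\rho,u)=\rho(1-\rho-u^2)/a-1.$$

In the box, the zeros of $C$ form a closed curve on which $a<\rho<1$ and $|u|\le1-\sqrt a$. Hence $\rho\in J$ and $|u|\le1-a$ throughout the *tube* $|C|\le m^{-2}$. Let

$$\Theta=(1-C^2)^D(1-C^2/A_1)^E,$$

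where $A_1$ is a power of two exceeding $C^2$ on the box. Then Θ is divisible by $\rho^D$, equals 1 on the curve, and lies in $[0,1]$ in the tube. For a large $E=\mathrm{poly}(m)$, one has $|\Theta/\rho^D|\le2^{-D^2}$ in the rest of the box.

(a) Apply Lemma 2 to $\Theta/\rho^D$ with $\theta=2^{-D^2}$, and multiply by $\rho^D$. The resulting polynomials satisfy $|\Theta_x|\le2$ on $J$ and $|\Theta_x/\rho^D|\le3\cdot2^{-D^2}$ on the rest of $[-32,32]$. For disjoint blocks $x^0,\dots,x^r$ of memory bits, consider

$$\beta(\rho)\Big(1-\prod_{i=0}^r\big(1-\Theta_{x^i}(\rho)\big)\Big).$$

This is a polynomial in ρ. It is bounded by $2(3^{r+1}+1)$ on $[-32,32]$, because $|\rho^D\beta|\le2^{O(D)}$ there. Estimate it from the readings by Lemma 2. If $r$ bits are fixed, some block is untouched, and its factor in the product has mean zero.

(b) There is a short polynomial $g(\rho)$ with $|g|\le1-a$ on $[-32,32]$ and $|g-u^*|\le2^{-m}$ on $I'=\{\rho\in J:u^*\ge u_0/4\}$. Indeed, $u^*$ is analytic near the larger interval $I''$ on which $u^*\ge u_0/8$. On $I''$ it is approximated within $2^{-2m}$ by a polynomial of degree $O(m)$, which is bounded by $2^{O(m)}$ on $[-32,32]$. Multiply this polynomial by the probability that the average of $m^2$ readings lies in a fixed interval strictly between $I'/32$ and $I''/32$. Hoeffding's inequality and rounding give $g$.

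Put $Q=1-(u+g)^2/4$ and

$$P=\Theta\cdot\Big[(u-g)Q^m+\Big(1-\rho-\frac a\rho-g^2\Big)\frac{u+g}4\sum_{j=0}^{m-1}Q^j\Big].$$

The bracket equals $u-g+\frac{aC}{\rho}\cdot\frac{u+g}{4}\sum_jQ^j$. Thus $g+P=u$ on the curve, and $g+P=(1-\Theta)g+\Theta u+O(1/m)$ in the tube. Outside the tube, $P$ is exponentially small. It is also exponentially small in the part of the tube with $u\ge u_0/2$, since there $\rho\in I'$ and $Q\le1-u_0^2/16$.

Let $\pi(u)$ be the probability that the test passes. By Hoeffding's inequality, $|\pi P|\le2^{-\Omega(m)}$ on the whole box. Using memory bits outside the test for the estimators, set

$$G=\mathbf 1_{\rm fail}\,\mathrm{est}(g+P)+\mathbf 1_{\rm pass}\,\mathrm{est}(g)+\mathrm{est}(\pi P).$$

Its mean is $g+P$, and the claims hold with $G_0=\mathrm{est}(g)$. □

### 4.3 Codes, hints and corrections

A distribution on words is *r-wise uniform* if any $r$ coordinates are independent and uniform.

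**Lemma 4.** *Let $\mathcal Y$ be a set of at most $2^{\sqrt\ell}$ labels, grouped in pairs $\{y,-y\}$. There are r-wise uniform distributions $\omega_y$ and a monotone decoder from $\{\pm1\}^\ell$ to the diamond over $\mathcal Y$ with these properties.*

1. *The non-zero probabilities of $\omega_y$ are short and at least $1/\mathrm{poly}(m)$. The support contains a Hamming ball of radius $r$. Negation maps $\omega_y$ to $\omega_{-y}$.*
2. *Every word within distance $\sqrt\ell$ of the support of $\omega_y$ is decoded to $y$. After perturbation at any $\rho\in J$, this remains true with probability $1-2^{-\Omega(\ell)}$.*

*Proof.* Put $d=(r+1)\log_2\ell$. Choose random vectors $g_1,\dots,g_\ell\in\mathbb F_2^d$ and random words $s_y=-s_{-y}$. The codewords of label $y$ are $(s_{y,i}(-1)^{\langle g_i,p\rangle})_{i\le\ell}$ for $p\in\mathbb F_2^d$. With probability $1-o(1)$, any $r$ of the $g_i$ are linearly independent. By Hoeffding's inequality, also with probability $1-o(1)$, all distinct codewords satisfy $|\langle c,\mathbf 1\rangle|\le a\ell/16$ and $\langle c,c'\rangle\le a\ell/16$. Fix such a choice.

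To sample $\omega_y$, take a uniform codeword of label $y$ and flip an independent set of at most $r$ positions. Each such set is given a short probability of at least $1/\mathrm{poly}(m)$.

Let $\mathcal R_c$ consist of those $x$ with

$$|\langle x,\mathbf 1\rangle|\le a\ell/8,\qquad\langle x,c\rangle\ge3a\ell/4,\qquad\langle x,c'\rangle\le a\ell/4\quad(c'\ne c).$$

A word within distance $\sqrt\ell+r$ of $c$ lies in $\mathcal R_c$. So does its perturbation, with the stated probability.

Points $x\in\mathcal R_c$ and $x'\in\mathcal R_{c'}$ are incomparable. Otherwise

$$a\ell/2\le\langle x-x',c\rangle\le\|x-x'\|_1=|\langle x-x',\mathbf 1\rangle|\le a\ell/4.$$

Decode $x$ as the least upper bound of the labels of all regions that contain a point $x'\le x$. □

**Hints.** Choose $2D+1$ points $\rho_j\in J$ maximizing $|\det(\rho_j^i)_{j,\,|i|\le D}|$. By Cramer's rule, the associated Lagrange basis of Laurent polynomials is bounded by 1 on $J$. Round its coefficients to multiples of $2^{-D^2}$. Append the monomials $a^D\rho^i$ for $|i|\le D$, with arbitrary associated points in $J$, and pad with zeros to a length $D'=O(D)$ that is a power of two.

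This gives short $\beta_1,\dots,\beta_{D'}$, bounded by 2 on $J$. Every short β with exponents in $[-D,D]$ and $|\beta|\le1$ on $J$ has a representation

$$\beta=\sum_j\alpha_j\beta_j,\qquad\alpha_j\text{ short},\qquad|\alpha_j|\le|\beta(\rho_j)|+2^{-3\ell}.\tag{1}$$

To obtain it, round the Lagrange expansion and absorb the error in the monomials.

An ideal hint is empty with probability $1-2^{-m}$. Otherwise it is a pair $(j,b)$, where $j$ is uniform in $[D']$ and the sign $b$ has conditional mean $\beta_j(\rho)/4^{r+3}$.

**Corrections.** Let $h:\{\pm1\}^\ell\to\Sigma$ give the tuple of output wires of a cell. Assume that each value $\sigma\in\Sigma$ is forced by some label of the decoder. Fix one such label and a ball of radius $r$ around one of its codewords. The words in these balls are the *basis words*.

Let $\mathcal T_\rho$ be the perturbation operator on signed measures, and put

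$$(\mathcal M\nu)(\sigma,U)=\sum_{x:\,h(x)=\sigma}\nu(x)\chi_U(x),\qquad|U|\le r.$$

If the entries with $U\neq\emptyset$ vanish for the law of the state, then any $r$ nodes are uniform and independent of all output wires.

**Lemma 5.** *Let $e(\rho)$ be a vector, indexed by $(\sigma,U)$, of short polynomials of degree at most $\ell+1$. Suppose that $\|e\|_1\le2^{-m^2}$ on $J$ and $\sum_\sigma e(\sigma,\emptyset)=0$. For each hint $q$ there is a signed measure $\xi_q$ with short values, total mass zero and $\|\xi_q\|_1\le2^{-m^2/2}$. It is non-negative outside the basis words, and for an ideal hint,*

$$\mathcal M\mathcal T_\rho\,\mathbb E\xi_q=e(\rho).$$

*Proof.* Let $\mathcal P$ be the restriction of $\mathcal M$ to measures on basis words. It is block diagonal. Up to signs of rows, each block has the entries

$$(-1)^{|U\cap V|}=\sum_{S\subseteq U\cap V}(-2)^{|S|},\qquad|U|,|V|\le r.$$

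By Möbius inversion, $\mathcal P^{-1}$ has entries in $2^{-r}\mathbb Z$ and $\ell_1$ operator norm poly(m). Put $\mathcal A=\mathcal P^{-1}\mathrm{diag}(\rho^{-|U|})$ and $\mathcal E=\mathrm{Id}-\mathcal M\mathcal T_\rho\mathcal A$. Lemma 4 gives $\|\mathcal E\|\le2^{-\Omega(\ell)}$ on $J$.

Fix a basis word $z_0$. Let ν be $2^{-m^2}$ times the difference between the uniform distribution and the point mass at $z_0$. Set $e'=e-\mathcal M\mathcal T_\rho\nu$ and

$$\xi(\rho)=\mathcal A\sum_{j=0}^{\ell-1}\mathcal E^je'+\mathcal T_\rho^{-1}\mathcal P^{-1}\mathcal E^\ell e'.$$

Then $\mathcal M\mathcal T_\rho\xi=e'$, so ξ has total mass zero. Since $\mathcal T_\rho^{-1}=\mathcal T_{1/\rho}$, its entries are short Laurent polynomials with exponents in $[-D,D]$. The first term is supported on basis words and has norm $\mathrm{poly}(m)2^{-m^2}$. The second has norm at most $a^{-\ell}2^{-\Omega(\ell^2)}\le2^{-3\ell}$.

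Expand the entry at each word $z$ as in (1), with coefficients $\alpha_j(z)$. Put $\xi_q=\nu$ for the empty hint, and

$$\xi_{(j,b)}(z)=\nu(z)+2^m4^{r+3}D'\,b\,\alpha_j(z)\qquad(z\ne z_0).$$

Choose the value at $z_0$ to make the total mass zero. Then $\mathbb E\xi_q=\nu+\xi$, and the norm bound follows from (1). Outside the basis words, $\nu(z)=2^{-m^2-\ell}$ dominates the second term. □

### 4.4 The three types of cells

Each cell has a *nominal* distribution, whose definition does not involve ρ. A correction from Lemma 5 is added, using the hint on one input wire. The nominal mass of each basis word will exceed $2^{-m^2/2}$, so the sum is a distribution $K$. It is implemented by Lemma 1, with as many dispatcher wires as the precision requires.

**Sensor.** Call the first $v$ positions the *zone*. The labels name monotone Boolean functions of the zone, and unused labels complete the pairs. The output is the decoded function applied to the zone. It is $-1$ for ⊥ and $+1$ for ⊤, and is therefore monotone.

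Let $H$ be the result of applying $\mathcal B^{-1}$, for $v-1$ bits, to $(1-(1-\rho^2)^{m^3})/\rho$. By the Markov brothers' inequality, $H$, $H'$ and $H''$ are bounded by $\Lambda=m^{16}$ on $[-1,1]$. For $z,x\in\{\pm1\}^v$, put $y_i=z_ix_i$ and

$$F_z(x)=\frac34\bar x+\frac14\bar y-\frac1v\sum_iz_iH(\bar y_{-i}),$$

where $\bar y_{-i}$ is the average without entry $i$.

Suppose that $|\bar z|\le1/(4\Lambda)$. The last term has modulus at most $1/4+o(1)$, so $|F_z|\le2$. Raising $x_j$ changes $H(\bar y_{-i})$ by $\frac{2z_j}{v-1}(H'(\bar y)+O(\Lambda/v))$ for each $i\neq j$. Thus the last term changes by at most $(1/2+o(1))/v$. The middle term changes by $1/(2v)$, while the first increases by $3/(2v)$. Hence $F_z$ is monotone.

For uniform $z$ and its perturbation $x$, the vectors $x$ and $y$ are independent. Consequently,

$$\mathbb E[F_z(x)\mid x]=\rho/4-\bar x/4+(1-\rho^2)^{m^3}\bar x.\tag{2}$$

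Replace $F_z$ by zero when $|\bar z|>1/(4\Lambda)$. This event has probability $2^{-\Omega(m^4)}$.

The nominal distribution draws $z$ uniformly and selects a label as follows.

- With probability 1/2, it selects $\mathrm{sign}(F_z/2-\theta)$, where θ is uniform on $2^{m^3}$ equally spaced points of $[-1,1]$.
- With probability 1/16, it selects a uniformly random coordinate function.
- Otherwise it selects a uniformly random constant.

The word is drawn from the corresponding ω. In the first two cases its zone is overwritten by $z$. The two constant labels are paired, and they supply the basis words and the anchor.

By (2) and Lemma 4, the moment vector is within $2^{-m^2}$, on $J$, of that of a bit of mean $\rho/16$ which is independent of uniform nodes. Lemma 5 makes the agreement exact.

**Converter.** A label is a pair (status, reading), paired with the label having the opposite reading. Draw an ideal status and a word $z$ from $\omega_{(\text{status},+1)}$. Output $z$ or $-z$ with probability 1/4 each. Otherwise execute the instruction $b_z\cdot z$, where each of the poly(m) possible words $z$ has its own sensor. The anchor is a codeword of rank 1.

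With ideal sensors, the word is drawn from $\omega_y$ for an ideally distributed label $y$. Lemma 5 removes the effect of decoding errors.

**Dispatcher.** This cell has $s\le2^{\sqrt m}$ output wires. Its label consists of $s$ statuses, $s$ hints and one memory bit common to all outputs. Paired labels have opposite memory bits. Given the input data, the three parts are drawn independently. The estimators below use disjoint sets of input wires, none of which supplies the cell's own hint.

1. *Statuses.* Take an r-wise uniform binary linear code of length $s$ and dimension $O(\log s)$ that contains the all-ones word. Draw $m$ independent codewords. One gives the signs. The rank of wire $i$ is the index of the first remaining codeword with a one in position $i$, or ∞ if there is none.
2. *Hints.* Put $\kappa=2^{-m}$. Select a set $S\subseteq[s]$ with $|S|\le r$ with probability
$$\kappa^{|S|}\sum_{j=0}^{r-|S|}\binom{s-|S|}{j}(-\kappa)^j>0.$$
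By inclusion–exclusion, any $r$ membership events are independent and have probability κ. Wires outside $S$ get the empty hint. Each member of $S$ gets a uniform index $j$ and a sign of mean $G_{\beta_j}/4^{r+3}$. The $i$-th member uses the $i$-th of $r$ separate sets of inputs.
3. *Memory.* The bit has mean $G$.

Denote this law by $p(y\mid\text{data})$. Every label has probability at least $2^{-O(m\log s)}$. The output tuples with all wires ⊥ or all wires ⊤ arise from labels, as required for Lemma 5. Apply that lemma to $\mathcal M\omega_y-\mathcal M\mathcal T_\rho\omega_y$ for each $y$, and set

$$K=\sum_yp(y\mid\text{data})\,(\omega_y+\xi_{y,q}).$$

The anchor belongs to a label with positive signs, all ranks 1 and empty hints. This label and its partner have probability $s^{-O(1)}$.

Finally, the dispatcher reads $2B$ further groups of $m^3$ converters, where $B$ is the precision in Lemma 1. The products of the readings in these groups form the binary digits of a cyclic shift of the bins.

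A *module* is a dispatcher together with its own converters and their own sensors. All its external inputs are dispatcher wires. The parameter $s$ affects their number only through the $O(m\log s)\le m^2$ digits of the status distribution. The number of inputs therefore has a bound poly(m) that is independent of $s$. Choose $s$ equal to this bound, adding inputs if necessary. A module then has $s=\mathrm{poly}(m)$ inputs and $s$ outputs.

**Proposition 2.** *Let $\rho\in I$, and give a cell independent ideal inputs, except that up to $r$ memory bits may be fixed. Then any $r$ of its nodes are uniform and independent of its outputs. A sensor or converter has an ideal output. For a dispatcher, the statuses and hints of any $r$ outputs are independent, ideal and independent of the new memory bit. That bit is ideal if no memory bit was fixed.*

*Proof.* Lemma 1 produces $K$, and Lemma 5 makes the moments exact. For the dispatcher, $\mathcal M\mathcal T_\rho\mathbb EK=\sum_y\mathbb E[p(y\mid\text{data})]\,\mathcal M\omega_y$. By Lemma 3 and the disjointness of the input sets, the averaged label law has the stated properties. □

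### 4.5 Convergence to the ideal law

Call the law of a dispatcher wire *admissible* if it is at most $1+2^{-m/2}$ times some law in which the status is ideal and independent of the data, and the memory bit has mean at least $5u_0/6$. Every law within $2^{-2m}$ of an ideal law, at any level in $I$, is admissible.

**Proposition 3.** *Consider a tree of modules at level $\rho\in I$, each passing one wire to its parent. Let the leaf wires be independent and admissible. Then the root wire is admissible. If every path from a leaf to the root contains at least $b\ge10$ modules, then the conditional law of the root wire, given the leaves, has expected distance $2^{-\Omega(mb)}$ from the ideal law.*

*Proof.* First consider one module with independent admissible inputs. Their joint law is at most $1+o(1)$ times a product law with ideal statuses independent of the data. Under that law, given the data, the converter wires are independent and within $2^{-m^2/3}$ of ideal.

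Call a converter used for the shift *live* if it executes an instruction whose sensor has emitted a nominal word for a coordinate function. This is determined by the inputs of the module. Up to decoding errors, a live converter has a fixed status, and its reading is a fresh perturbation variable multiplied by a fixed sign.

Call the module *irregular* if one of the following occurs, where live converters are counted with their fixed statuses:

- a converter wire has failed;
- the rank vector at the dispatcher is leftover;
- some group has fewer than $m^3/100$ live converters.

Each converter is live with probability $1/32-o(1)$. Irregularity thus has probability at most $\mathrm{poly}(m)2^{-3m}$. Fixing one input increases this bound by at most a factor $2^m$.

Condition on the inputs and on the wires of all converters that are not live. Suppose that the module is regular and that no wire entering the dispatcher has failed. The shift is then nearly uniform, which gives the following property.

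(∗) *Up to distance $2^{-m^2/3}$, the decoded label has a law that is at most $1+\mathrm{poly}(m)2^{-m}$ times $p(\cdot\mid\text{data})$.*

If a wire entering the dispatcher has failed, the word is the anchor or its negative. This has probability at most $\mathrm{poly}(m)2^{-m}$. Up to decoding errors, it yields a status of ideal probability 1/4.

Every status has ideal probability at least $2^{-m}$. Adding the cases shows that an output law is at most $1+\mathrm{poly}(m)2^{-m}$ times a law with an independent ideal status. The test passes with probability $1-2^{-\Omega(m)}$, so the memory bit has mean $u^*(\rho)+o(1)$ by Lemma 3(b). This proves admissibility.

Now couple the tree to a second copy whose leaves are ideal and independent of everything else. Where all inputs agree, run the two modules identically. Otherwise use the same perturbations for the sensors and converters that feed the estimators, and couple the outputs by means of (∗). A disagreement on a wire has

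- type 1 if one version has failed;
- type 2 if neither has failed, but the statuses or hints differ;
- type 3 if only the memory bits differ.

Condition on the two values of one disagreeing input. The other inputs remain independent and admissible in each copy. The following bounds hold with $\lambda=2^{-\Omega(m)}$.

An output fails with probability at most λ, by (∗) and the choice of the anchor. Suppose next that the fixed disagreement is not of type 1. Except with probability λ, both copies satisfy (∗) and pass the test. Their conditional output laws are then exponentially close to an ideal status, an empty hint and an independent memory bit of mean $G_0$. Couple them so that the statuses and hints agree, and the memory bits agree whenever the values of $G_0$ do, again except with probability λ. If all input disagreements have type 3, the readings used by $G_0$ coincide, since sensors and converters ignore memory bits.

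Let $p_1,p_2,p_3$ bound the probabilities of the three types on the inputs, and put $p=p_1+p_2+p_3$. After enlarging λ by a constant factor, the output satisfies

$$p_1'\le s\lambda p,\qquad p_2'\le s\lambda p+sp_1,\qquad p_3'\le s\lambda p+s(p_1+p_2).$$

The quantity $\lambda^{-2/3}p_1+\lambda^{-1/3}p_2+p_3$ therefore shrinks by a factor $6s\lambda^{1/3}=2^{-\Omega(m)}$ per module. Given the leaves of the first copy, the root of the second is ideal by Proposition 2. The coupling inequality completes the proof. □

### 4.6 Wiring and proof of Theorem 1

Identify the $s$ outputs of one module with its $s$ inputs. This gives a directed multigraph whose vertices are cells and whose poly(m) edges are wires. To edge number $e$ assign

$$M_e=\begin{pmatrix}1&2e\\0&1\end{pmatrix}\begin{pmatrix}1&0\\2&1\end{pmatrix}\begin{pmatrix}1&-2e\\0&1\end{pmatrix}.$$

The matrices $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group (see [16]). Hence so do the $M_e$.

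For a large integer $L$, take a copy of each cell for each

$$(\gamma,j)\in SL_2(\mathbb Z/2^{A_2L}\mathbb Z)\times\mathbb Z_L.$$

Wire $e$ runs from copy $(\gamma,j)$ to copy $(\gamma M_e,j+1)$. A non-empty reduced product of $i$ matrices $M_e^{\pm1}$ differs from the identity and has entries of size $m^{O(i)}$. For a suitable integer $A_2\ge20r^2$ with $A_2=O(\log m)$, the graph of cells therefore has no undirected cycle of length at most $20r^2L$.

The number of nodes is a constant times $L2^{3A_2L}$. Thus $N\le m^{O(L)}$ and $L\ge c_0\log N$, and the sizes grow as claimed. Each cell reads monotone functions of distinct cells. By Lemma 1 the network is unate, and its in-degree is poly(m), independently of $L$.

Fix a reference level in $I$. At time 0, give the cells independent states, each distributed as it would be with ideal inputs at that level. Now run the network at any $\rho\in I$.

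Unroll the network in time. A module *finishes* at the time at which its dispatcher is updated. Its inputs come from modules that finished one, two or three steps earlier. The ancestors of up to $r$ cells, to depth $(r+2)L$, form a forest. Indeed, each component has diameter at most $2r(r+2)L$, and a graph of diameter $d$ that has a cycle has one of length at most $2d+1$.

**Step 1: the wires stay close to ideal.** Let $\mathcal F_\theta$ be generated by the initial state and the perturbations in modules that finish by time θ. Call θ *good* if every wire leaving a module that finishes in $(\theta+L-3,\theta+L]$ is within ζ of ideal, given $\mathcal F_\theta$. Choose $\zeta=2^{-\Omega(mL)}$ so that $\zeta^2$ is the bound of Proposition 3 for $b=\lfloor L/3\rfloor-1$.

Dispatcher wires at times 0, 1 and 2 are within $2^{-m^2/4}$ of the ideal law at the reference level. This holds because converters and dispatchers emit, except with negligible probability, words that are decoded correctly at both levels. These wires are therefore admissible.

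Consider the leaves of a tree in the definition of a good time θ. For $2\le\theta<L+2$, they are independent by the girth bound and admissible by Proposition 3. For larger θ the same holds conditionally on $\mathcal F_{\theta-L}$, provided that $\theta-L$ is good. Apply Proposition 3, Markov's inequality and a union bound over the first bad time. All times from 2 to $N^r$ are good, except with probability at most $3sN^{r+1}\zeta$.

**Step 2: exact independence in a forest.** Mark at most $r$ pairs (node, time). Suppose that their cells and the ancestors of these cells, up to some cut, form a forest fed by independent ideal wires. Then the marked bits are independent and uniform.

To see this, remove every branch without a marked node. Such a branch is a tree with a single exit, and by Proposition 2 it supplies an independent ideal wire. Each remaining cell has at most $r$ incoming and at most $r$ outgoing internal wires.

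Process the cells in time order. The invariant concerns the marked bits produced so far and the unread internal wires, with their memory bits removed. These objects are independent, are uniform or ideal respectively, and are jointly independent of the removed memory bits. At the next cell, condition on these memory bits and on the objects that the cell does not read. Its inputs are then independent and ideal, apart from at most $r$ fixed memory bits. Proposition 2 preserves the invariant.

**Step 3: choice of the cut.** Cells with different values of (time minus layer $j$) modulo $L$ evolve independently. In a window of $L$ steps, each of these $L$ classes contains each observed node once. It suffices to treat one class.

Let $\theta_0+1$ be the earliest finishing time of a module containing a marked bit, and put $\theta_i=\theta_0-iL$. Since the window starts at or after time $\log_2N$, one has $\theta_r\ge2$. Let $\mathcal H_i$ consist of the marked modules and those of their ancestors that finish after $\theta_i$.

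For $i\le r$ these are forests. The number of components is at most $r$ and does not increase with $i$. Hence it is the same for $\mathcal H_i$ and $\mathcal H_{i+1}$ for some $i<r$. The wires entering $\mathcal H_i$ then have disjoint sets of ancestors in $\mathcal H_{i+1}$, because a common ancestor would merge two components or close a cycle.

Given $\mathcal F_{\theta_{i+1}}$, these wires are therefore independent. There are at most $3sN$ of them, and each is within ζ of ideal if $\theta_{i+1}$ is good. By Steps 1 and 2, summed over the $L$ classes, the whole window is within

$$6sLN^{r+1}\zeta$$

of uniform. Finally, $\zeta=2^{-\Omega(mL)}$ and $N\le m^{O(L)}$. For a sufficiently large constant $m$ and all large $L$, this distance is at most $N^{-r}$. □

## 5 Conclusion

Unate functions are easy to detect from uniform samples, but a unate network can generate samples on which this advantage disappears. The effect does not depend on a special perturbation rate. One network conceals its edges at every constant rate in a prescribed interval, after an adaptation period of O(log n) steps. When k + 2 rates from the same interval are interleaved at random, all edges are found in nearly quadratic time. The order in which experimental conditions are applied can thus change the complexity of inference.

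The results have limits. The lower bound concerns statistical queries on windows of logarithmic length. The networks start from a chosen initial distribution, their nodes share one rate, and their in-degree, although constant, is far above biological values. The constant in Theorem 3 is large when the available levels are close together. It remains open whether concealment is possible with small in-degree or with unrelated rates at different nodes.
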